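# Mallows models for matchings: a complexity dichotomy for the central matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Hamming distance, the maximum likelihood center of a Mallows Model is the solution of an assignment problem. We determine which other distances for matchings share this tractability. By a distance for matchings we mean any metric that is unchanged when either side is relabeled or a common matched pair is added. We prove two classifications. First, let the distance be integer-valued and unbounded. If it is affine in the Hamming distance, up to a parity term and finitely many cycle types, the estimate can be computed in randomized polynomial time. Otherwise it cannot, assuming $\mathrm{NP}\not\subseteq\text{io-P/poly}$. Second, let the distance be bounded below by a positive multiple of the Hamming distance. If the ratio of the two converges as the Hamming distance grows, minimizing the total distance to the sample has a polynomial-time approximation scheme. Otherwise it has none, even for a fixed sample size, unless $\mathrm{NP}=\mathrm{RP}$.

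*Keywords:* bi-invariant metric; complexity dichotomy; Hamming; learning; Mallows Model; matching

## 1. Introduction

Matchings are recorded as permutations in problems such as multi-object tracking and the grading of matching questions. A simple model for these data is the Mallows Model (MM) [11,14,19], in which probability decays exponentially with the distance to a central permutation. The maximum likelihood estimate (MLE) of the center is a median of the sample, that is, a permutation with minimum total distance to the observations.

Irurozki, Calvo and Lozano [16] argue that Hamming is the appropriate distance for matchings, and they observe that its median is found by the Hungarian algorithm [18]. They also stress that the algorithms for the MM have had to be worked out separately for each distance.

The same has been true of hardness results. The median under Kendall's-τ is NP-hard [3], although it has a polynomial-time approximation scheme (PTAS) [17]. Under Spearman's footrule it is an assignment problem [12]. Under the Ulam distance it is NP-hard [13], and hard to approximate for four observations [2]. The closest result to ours is due to Cunha, Lopes and Mary [9], who prove NP-hardness under the Cayley distance for three observations. Caprara [7] had proved hardness for a related cycle median problem on genomes.

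In this paper, we treat all distances for matchings at once. Neither side of a matching is ordered, so the distance should not depend on the labels of either side. It should also ignore the pairs on which the two matchings agree. Uncountably many metrics meet these requirements, and Hamming and Cayley are two of them.

We show that tractability essentially characterizes the Hamming distance in this family. Theorem 1 classifies exact learning for unbounded integer-valued distances, assuming $\mathrm{NP}\not\subseteq\text{io-P/poly}$. Theorem 2 classifies approximate learning for distances of linear growth, assuming $\mathrm{NP}\ne\mathrm{RP}$. In particular, every metric that is a sum over cycles and is not a multiple of Hamming has a median that is hard to approximate for some fixed sample size.

Our reductions are randomized or non-uniform, and the fixed sample size depends on the distance, so we do not recover the value three of [9]. The results concern the MM with one dispersion parameter, not the Generalized Mallows Model.

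Some ingredients are borrowed. The algorithm for the parity term uses permanents modulo 4, following Björklund, Husfeldt and Kaski [4,5]. Turning a nonzero second difference into a maximum cut problem is standard for valued constraints [8]. Stabilization is a standard operation on invariant norms [6]. A dichotomy of a similar flavor, for counting with characters of the symmetric group, is proved in [10]. The main work here is to confine the median to a prescribed set, and to find a usable second difference, when no formula for the distance is available.

Section 2 gives the definitions and some facts on permutations. Section 3 introduces the model and states the two classifications. Section 4 contains the algorithms. Sections 5 and 6 prove the hardness of exact and approximate learning, and Section 7 concludes.

## 2. Permutations: Basic definitions and preliminary results

Let $S_n$ be the group of permutations of $\{1,\dots,n\}$, with identity $e$ and product $\sigma\pi(i)=\sigma(\pi(i))$. We regard $S_n$ as a subgroup of $S_{n+1}$, and we identify $\pi$ with its set of pairs $(i,\pi(i))$.

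Let $h(\sigma)$ be the number of unfixed points of $\sigma$, and let $k(\sigma)$ be its number of cycles of length at least two. The Hamming and Cayley distances from $\sigma$ to $e$ are $h(\sigma)$ and $h(\sigma)-k(\sigma)$.

The *type* of $\sigma$ is the multiset of its cycle lengths greater than one, written for example as $\langle p,q,r\rangle$. The union of two types is $\lambda+\mu$, and $j\lambda$ denotes $j$ copies of $\lambda$.

We will use the following classical identity. If $Y$ is the number of cycles, including fixed points, of a uniformly random element of $S_j$, then
$$E[z^Y]=\binom{j+z-1}{j},\qquad z=1,2,\dots \tag{2.1}$$

### 2.1. Distances for matchings

**Definition 1.** A *distance for matchings* is a function $d:\bigcup_n S_n\to[0,\infty)$ that depends only on the type, vanishes only at $e$, and satisfies $d(\sigma\pi)\le d(\sigma)+d(\pi)$. The distance between $\sigma$ and $\pi$ is $d(\sigma^{-1}\pi)$.

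These are exactly the metrics that are invariant under relabeling of both sides and under the addition of a common pair. We also apply $d$, $h$ and $k$ to types. Throughout, $D=d(\langle2\rangle)$. Since $\sigma$ is a product of at most $h(\sigma)$ transpositions,
$$d(\sigma)\le Dh(\sigma),\qquad |d(\sigma)-d(\pi)|\le D\,h(\sigma^{-1}\pi). \tag{2.2}$$

**Lemma 1.** *The limit $\beta=\lim_{L\to\infty}d(\langle L\rangle)/L$ exists. Uniformly over $\sigma\in S_n$,*
$$\beta\,\bigl(h(\sigma)-k(\sigma)\bigr)\le d(\sigma)\le\beta h(\sigma)+Dk(\sigma)+o(n).$$

**Proof.** Two cycles that share exactly one point multiply to a single cycle. Hence $g(L)=d(\langle L+1\rangle)$ is subadditive. By Fekete's lemma, $g(L)/L$ converges to its infimum $\beta$.

Let $\sigma\ne e$, $h=h(\sigma)$ and $k=k(\sigma)$. Multiplying by $k-1$ transpositions joins the cycles of $\sigma$ into one. So $d(\sigma)\le g(h-1)+Dk$, which gives the upper bound.

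For the lower bound, take conjugates $C_1\cdots C_k$ and $C'_1\cdots C'_k$ of $\sigma$. Place them so that, in the list of cycles $C_1,C_1',C_2,C_2',\dots$, consecutive cycles share exactly one point and all others are disjoint. This is possible because every cycle has at least two points.

Write each cycle as a product of transpositions along a path through its points. Together, these transpositions form a tree on $2(h-k)+1$ points. Their product is a single cycle, since each factor joins two cycles of the preceding partial product. Thus $2d(\sigma)\ge g(2(h-k))\ge2\beta(h-k)$. □

We say that $d$ has *linear growth* if $d\ge ch$ for some $c>0$. Since $h-k\ge h/2$, this is equivalent to $\beta>0$.

### 2.2. Results on products with 3-cycles

A 3-cycle $\tau=(u\;v\;w)$ is *idle* for $\rho$ in either of the following cases:

- $\rho(u)=v$ and $\rho(v)=w$;
- $\rho$ exchanges $u$ and $v$ and fixes $w$.

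**Lemma 2.** *If $\tau$ is idle for $\rho$, then $\rho\tau$ has the same type as $\rho$. Moreover, $\tau$ is idle for $\rho\pi$ whenever $\pi$ fixes the three points of $\tau$.*

**Proof.** In the first case, $\rho\tau=(v\;w)\rho(v\;w)$. In the second, the cycle $(u\;v)$ is replaced by $(v\;w)$. Idleness depends only on the values of $\rho$ at $u,v,w$, which proves the last claim. □

**Lemma 3.** *Let $\lambda$ be a type, possibly empty, and let $p,q,r\ge2$. There are a permutation $\rho$ and disjoint 3-cycles $\tau,\tau'$ on its unfixed points such that $\rho$, $\rho\tau$ and $\rho\tau'$ have type $\lambda+\langle p+q+r\rangle$, while $\rho\tau\tau'$ has type $\lambda+\langle p,q,r\rangle$.*

**Proof.** For $\rho=(1\,2\,3\,4\,5\,6)$, $\tau=(1\,3\,5)$ and $\tau'=(2\,4\,6)$, we have
$$\rho\tau=(1\,4\,5\,2\,3\,6),\qquad \rho\tau'=(1\,2\,5\,6\,3\,4),\qquad \rho\tau\tau'=(1\,4)(2\,5)(3\,6).$$
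Insert $p-2$, $q-2$ and $r-2$ new points in $\rho$ immediately before $4$, $5$ and $6$, respectively. The same insertions then appear in the three products. Finally, add disjoint cycles of type $\lambda$. □

We call the passage from $\lambda+\langle p,q,r\rangle$ to $\lambda+\langle p+q+r\rangle$ a *merge*. It preserves $h$ and the sign.

### 2.3. A cube of matchings

Fix disjoint 3-cycles $c_1,\dots,c_N$ in $S_n$. Their supports are called *triples*, and the remaining points are called *padding*. For $x\in\{0,1\}^N$, put
$$\pi_x=c_1^{x_1}\cdots c_N^{x_N}.$$
The *allowed* pairs are all the pairs $(y,y)$, together with the pairs $(y,c_i(y))$ for $y$ in the $i$th triple. Let $\nu(\pi)$ be the number of pairs of $\pi$ that are not allowed.

**Lemma 4.** *Given $\pi\in S_n$, one can find in polynomial time a vector $x$ with $h(\pi_x^{-1}\pi)\le3\nu(\pi)$.*

**Proof.** If the three pairs of $\pi$ that start in the $i$th triple are allowed, then $\pi$ agrees there with $e$ or with $c_i$. Choose $x_i$ accordingly. On every other triple, put $x_i=0$. Each pair that is not allowed accounts for at most three disagreements. □

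We call $x$ the *rounding* of $\pi$. For a graph on $\{1,\dots,N\}$, we write $\operatorname{cut}(x)$ for the number of edges $ij$ with $x_i\ne x_j$, and $\operatorname{cut}^*$ for its maximum.

## 3. Mallows model for matchings

The MM under $d$, with central matching $\sigma_0$ and dispersion $\theta>0$, is
$$p(\sigma)=\frac{\exp(-\theta\, d(\sigma^{-1}\sigma_0))}{\psi(\theta)},\qquad \sigma\in S_n.$$
The partition function $\psi(\theta)$ does not depend on $\sigma_0$. For a sample $\sigma_1,\dots,\sigma_m$, the log-likelihood of a center $\pi$ is therefore $-\theta C(\pi)-m\log\psi(\theta)$, where
$$C(\pi)=\sum_{s=1}^m d(\sigma_s^{-1}\pi).$$
We call $C(\pi)$ the *cost* of $\pi$. The MLE of the center is any permutation of minimum cost.

In what follows, $d$ is fixed and the input is the sample. Polynomial time means polynomial in $n$ and $m$. A randomized algorithm must succeed with probability at least $2/3$ on every input. We do not need to assume that $d$ is computable.

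**Definition 2.** The distance $d$ is *eventually Hamming* if there are integers $R$, $a_+$, $a_-$ and $b\ge1$ such that
$$d(\sigma)=b\,h(\sigma)+a_{\operatorname{sgn}\sigma}\qquad\text{whenever }h(\sigma)>R.$$
It is *asymptotically Hamming* if $d(\sigma)/h(\sigma)$ converges as $h(\sigma)\to\infty$. The limit is then $\beta$.

A distance may depart from the Hamming form only at a very sparse set of sizes. For exact learning, we therefore use the following almost-everywhere hardness assumption.

**Hypothesis (H).** $\mathrm{NP}\not\subseteq\text{io-P/poly}$. That is, some language in NP cannot be decided by polynomial-size circuits, even on just an infinite set of input lengths.

This hypothesis implies $\mathrm{NP}\ne\mathrm{RP}$. It follows from the existence of one-way functions secure against polynomial-size circuits.

**Theorem 1.** *Let $d$ be an unbounded integer-valued distance for matchings.*

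(a) *If $d$ is eventually Hamming, the MLE of the center can be computed in randomized polynomial time. If $a_+=a_-$, the algorithm is deterministic.*

(b) *Otherwise, under* (H), *no randomized polynomial-time algorithm computes it.*

**Theorem 2.** *Let $d$ be a real-valued distance for matchings with linear growth.*

(a) *If $d$ is asymptotically Hamming, then for every $\varepsilon>0$ there is a deterministic polynomial-time algorithm that finds $\pi$ with $C(\pi)\le(1+\varepsilon)\min C$.*

(b) *Otherwise, there is an integer $m$, depending only on $d$, with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds $\pi$ with $C(\pi)\le\min C+n$ on samples of size $m$.*

Since $\min C\le mDn$, Theorem 2(b) excludes the approximation ratio $1+1/(mD)$. For a given $\theta$, it also says that one cannot efficiently reach even the fraction $e^{-\theta n}$ of the maximum likelihood.

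Call $d$ *additive* if $d(\lambda+\mu)=d(\lambda)+d(\mu)$ for all types $\lambda$ and $\mu$.

**Corollary 1.** *Every additive distance for matchings is either a multiple of the Hamming distance or satisfies the conclusion of Theorem 2(b).*

**Proof.** An $n$-cycle $\rho$ has $\lfloor n/3\rfloor$ disjoint idle 3-cycles. If $\tau$ is their product, then $\rho\tau$ is an $n$-cycle by Lemma 2. Hence
$$\lfloor n/3\rfloor\, d(\langle3\rangle)=d(\tau)\le2d(\langle n\rangle),$$
and so $\beta>0$. If $d$ is asymptotically Hamming, the types $j\langle L\rangle$ with $j\to\infty$ give $d(\langle L\rangle)=\beta L$ for every $L\ge2$. Then $d=\beta h$. □

Three examples show the possible behaviors.

- The distance $h(\sigma)+\mathbb 1_{\sigma\text{ odd}}$ can be fitted exactly.
- The distance $h+\lceil\sqrt h\,\rceil$ has a PTAS, but under (H) it cannot be fitted exactly.
- The mixture $h-\alpha k$ of Hamming and Cayley has no PTAS for any fixed $0<\alpha\le1$, unless $\mathrm{NP}=\mathrm{RP}$.

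**Rankings and matchings.** Kendall's-τ, the footrule and the Ulam distance use the order of the ranks, so they are invariant on one side only and fall outside Definition 1. The positive results in [12,17] show that rankings admit tractable models very different from the Hamming model. It is the second invariance that makes the family of models for matchings so rigid.

## 4. Learning algorithms

This section proves part (a) of both theorems. A *cell* is the set of all permutations that avoid a given list of pairs.

### 4.1. Assignments with a prescribed sign

We use two known results.

1. The permanent of an $n\times n$ matrix over $(\mathbb Z/4\mathbb Z)[X]$, with entries of degree at most $W$, can be computed in time polynomial in $n$ and $W$ ([4]; see also [15, Theorem 2.1]).
2. Give the elements of a $t$-element set independent uniform weights in $\{1,\dots,2t\}$. Then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$ [20].

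The next lemma is the method of [4,5], stated for assignments.

**Lemma 5.** *Given integer weights $0\le w_{ij}\le m$, a cell and a sign $\epsilon$, one can find in randomized polynomial time a minimum-weight permutation of sign $\epsilon$ in the cell, if there is one.*

**Proof.** Put $w'_{ij}=2n^3w_{ij}+r_{ij}$, with the $r_{ij}$ independent and uniform in $\{1,\dots,2n^2\}$. Every minimizer for $w'$ is a minimizer for $w$, and it is unique with probability at least $1/2$.

Let $Q_{ij}=0$ if the cell excludes $(i,j)$, and let $Q_{ij}=X^{w'_{ij}}$ otherwise. Then
$$\operatorname{per}Q+\epsilon\det Q=2\sum_{\pi}X^{w'(\pi)},$$
where the sum runs over the permutations of sign $\epsilon$ in the cell. This polynomial can be computed modulo 4 in polynomial time.

When the minimizer is unique, it gives the lowest nonzero term. Setting $Q_{ij}=0$ removes that term exactly when the minimizer contains $(i,j)$, so we can recover it. To make the error probability exponentially small, repeat the procedure and keep the best valid output. □

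### 4.2. Finitely many exceptional types

**Proposition 1.** *Let $g$ be a fixed rational-valued function of the type such that $g(\sigma)=bh(\sigma)+a_{\operatorname{sgn}\sigma}$ whenever $h(\sigma)>R$, where $b>0$ and $R\ge0$. Then $\sum_s g(\sigma_s^{-1}\pi)$ can be minimized in randomized polynomial time, and deterministically if $a_+=a_-$.*

**Proof.** Let $\mathcal B$ be the set of permutations within Hamming distance $R$ of some observation. It has $O(mn^R)$ elements, and we evaluate the objective on all of them.

We split the complement of $\mathcal B$ into cells, as in [21]. For each proper prefix of a member of $\mathcal B$, including the empty prefix, take the permutations that start with this prefix and whose next value does not produce a prefix of any member of $\mathcal B$. These sets are cells, there are at most $n|\mathcal B|$ of them, and they partition $S_n\setminus\mathcal B$.

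Let $F_{ij}$ be the number of observations that contain $(i,j)$. Outside $\mathcal B$, the objective equals
$$b\sum_{i=1}^n\bigl(m-F_{i,\pi(i)}\bigr)$$
plus a term that depends only on $\operatorname{sgn}\pi$. Apply Lemma 5 to each cell and each sign, and return the best permutation found, including those in $\mathcal B$. If $a_+=a_-$, the Hungarian algorithm replaces Lemma 5. □

Theorem 1(a) is the case $g=d$.

For Theorem 2(a), choose $R$ so that $d/(\beta h)$ is close to one whenever $h>R$. Put $g=h$ on those types and $g(e)=0$. On the finitely many remaining types, let $g$ be a rational approximation of $d/\beta$. We can thus arrange
$$(1+\varepsilon)^{-1/2}d\le\beta g\le(1+\varepsilon)^{1/2}d.$$
An exact minimizer for $g$ then has the required cost.

## 5. Hardness of exact learning

In this section, $d$ is integer-valued, $n$ is large in terms of $D$, and $N=\lfloor n/100\rfloor$. Let $\bar d_n$ be the mean of $d$ over $S_n$, and put $\delta_n=\bar d_n-\bar d_{n-1}$. We say that $n$ is a *growth size* if $\delta_n\ge n^{-2}$.

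A *witness in $S_n$* consists of $\rho\in S_n$ and disjoint 3-cycles $\tau_1,\dots,\tau_N\in S_n$ such that $\tau_3,\dots,\tau_N$ are idle for $\rho$ and
$$\Delta=d(\rho)+d(\rho\tau_1\tau_2)-d(\rho\tau_1)-d(\rho\tau_2)\ne0.$$

We first show that a growth size with a witness encodes maximum cut. We then show that the absence of a witness forces the Hamming form.

### 5.1. The reduction

**Proposition 2.** *Suppose that $n$ is a growth size and that $S_n$ contains a witness. Every graph on $N$ vertices can be transformed into a sample in $S_n$ whose minimum-cost permutations all have the form $\pi_x$ with $\operatorname{cut}(x)=\operatorname{cut}^*$. The transformation takes polynomial time, given an advice string of polynomial length that depends only on $n$.*

**Proof.** The sample has two parts.

*Confining the center.* Let $\sigma$ be uniform among the permutations that contain a given pair $(y,z)$. Then $\sigma^{-1}\pi$ is uniform among the permutations that send $\pi^{-1}(z)$ to $y$.

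If $\pi(y)=z$, the mean of $d(\sigma^{-1}\pi)$ is $\bar d_{n-1}$. Otherwise, by conjugation invariance, it is a number $d'$ that does not depend on $y$, $z$ or $\pi$. From $\bar d_n=\frac1n\bar d_{n-1}+\frac{n-1}{n}d'$ we get
$$\delta':=d'-\bar d_{n-1}=\frac{n\delta_n}{n-1}\ge n^{-2}.$$

Put $J=12D^2n^7$ and $T=Dn^3J$. For each of the at most $2n$ allowed pairs, draw $J^2$ independent observations in this way. Their total cost $C_0$ satisfies
$$E[C_0(\pi)]=c+J^2\delta'\nu(\pi),$$
where $c$ does not depend on $\pi$.

Each summand lies in $[0,Dn]$. By Hoeffding's inequality, $C_0(\pi)$ deviates from its mean by more than $T$ with probability at most $2e^{-n^3}$. A union bound gives an outcome for which
$$|C_0(\pi)-c-J^2\delta'\nu(\pi)|\le T\qquad\text{for all }\pi\in S_n. \tag{5.1}$$
This outcome and the witness form the advice.

*Encoding the edges.* Put $G(\xi,\xi')=d(\rho\tau_1^{\xi}\tau_2^{\xi'})$ for $\xi,\xi'\in\{0,1\}$. Replacing $(\rho,\tau_1)$ by $(\rho\tau_1,\tau_1^{-1})$ gives another witness, by Lemma 2. Its function is $G(1-\xi,\xi')$, and its second difference is $-\Delta$. The second bit can be flipped in the same way. In particular, we may assume $\Delta\ge1$.

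For an edge $ij$, conjugate the witness so that $\tau_1,\tau_2$ become $c_i,c_j$ and the idle 3-cycles become the other $c_l$. Let $\sigma^{-1}$ be the resulting conjugate of $\rho$. Lemma 2 gives
$$d(\sigma^{-1}\pi_x)=G(x_i,x_j)\qquad\text{for all }x.$$
Flipping both bits gives a second observation, with cost $G(1-x_i,1-x_j)$. The two costs add up to
$$G(0,0)+G(1,1)-\Delta\,\mathbb 1_{x_i\ne x_j}.$$
Include $3T$ copies of both observations for each edge. This adds at most $3Tn^2$ observations.

*The minimizers.* Suppose that $\nu=\nu(\pi)\ge1$, and let $x$ be the rounding of $\pi$. By (2.2), Lemma 4 and (5.1),
$$C(\pi)-C(\pi_x)\ge J^2n^{-2}\nu-2T-9DTn^2\nu=J\bigl(3D^2n^5\nu-2Dn^3\bigr)>0.$$
So every minimizer lies in the cube. On the cube, $C(\pi_x)$ is within $T$ of a constant minus $3T\Delta\operatorname{cut}(x)$. Since $3T\Delta>2T$, every minimizer gives a maximum cut. □

### 5.2. Distances without a witness

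Put $M=N+4$. Call $\sigma\in S_n$ *flexible* if $h(\sigma)\ge7M$ and at least one of the following holds:

- at least $5M$ points lie in cycles of length at least three;
- $\sigma$ has at least $M$ fixed points in $\{1,\dots,n\}$.

**Proposition 3.** *If $S_n$ contains no witness, there are integers $b,a_+,a_-$ such that $d(\sigma)=bh(\sigma)+a_{\operatorname{sgn}\sigma}$ for every flexible $\sigma$. Moreover,*
$$\delta_n=b+o(n^{-2}),\qquad\delta_{n-1}=b+o(n^{-2}). \tag{5.2}$$

**Proof.** A flexible $\rho$ has $M$ disjoint idle 3-cycles. Indeed, a cycle of length $L\ge3$ contains $\lfloor L/3\rfloor\ge L/5$ of them, which settles the first case. If the first case fails, $\rho$ has at least $M$ cycles of length two and at least $M$ fixed points, and we pair them up.

Two disjoint 3-cycles $\tau,\tau'$ meet at most six of these idle 3-cycles, leaving at least $N-2$. As there is no witness,
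$$d(\rho)+d(\rho\tau\tau')=d(\rho\tau)+d(\rho\tau') \tag{5.3}$$
for every flexible $\rho$ and all disjoint 3-cycles $\tau,\tau'\in S_n$.

*Step 1: only $h$ and the sign matter.* By Lemma 3 and (5.3), a merge preserves $d$ whenever its result is flexible. A merge applied to a flexible type gives a flexible type. Hence a flexible type with $h=t$ can be reduced, without changing $d$ or the sign, to $\langle t\rangle$ or to some $\langle p,q\rangle$ with $p\ge q$.

In the second case, $p\ge6$. The flexible types $\langle p,q\rangle$ and $\langle2,t-2\rangle$ are both merges of $\langle2,2,p-4,q\rangle$, so they have the same value of $d$.

The types $\langle t\rangle$ and $\langle2,t-2\rangle$ have opposite signs. Let $G_\epsilon(t)$ be the value of $d$ on the one with sign $\epsilon$. We have shown that $d(\sigma)=G_{\operatorname{sgn}\sigma}(h(\sigma))$ for every flexible $\sigma$.

*Step 2: the dependence on $h$ is affine.* Let $7M+2\le t\le n$, and let $\rho$ have sign $\epsilon$ and type $\langle t\rangle$ or $\langle2,t-2\rangle$. Take consecutive points $y_1,\dots,y_8$ on its long cycle, and put
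$$\tau=(y_1\;y_4\;y_2),\qquad\tau'=(y_5\;y_8\;y_6).$$
Right multiplication by $\tau$ splits off the fixed point $y_2$ and the cycle $(y_3\;y_4)$. Likewise, $\tau'$ splits off $y_6$ and $(y_7\;y_8)$.

All four permutations in (5.3) are flexible and have sign $\epsilon$. Therefore
$$G_\epsilon(t)+G_\epsilon(t-2)=2G_\epsilon(t-1).$$
It follows that $G_\epsilon(t)=b_\epsilon t+a_\epsilon$ for $7M\le t\le n$, with integer coefficients.

One transposition turns $\langle t\rangle$ into $\langle2,t-2\rangle$, so $|G_+(t)-G_-(t)|\le D$ throughout this range. Since $n-7M>2D$, the integers $b_+$ and $b_-$ are equal. Call their value $b$.

*Step 3: the means.* Let $j\in\{n-2,n-1,n\}$, and regard $S_j$ as a subgroup of $S_n$. An element of $S_j$ that is not flexible has fewer than $n/2$ points in cycles of length at least three. It therefore has at least $n/4-1$ cycles on $\{1,\dots,j\}$. By (2.1) with $z=2$, such elements form a fraction $O(n2^{-n/4})$ of $S_j$.

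The affine functions $bt+a_\epsilon$ lie in $[0,Dn]$ at $t=7M$ and at $t=n$, so they are $O(n)$ on all of $[0,n]$. On $S_j$, the mean of $h$ is $j-1$ and the two signs are equally frequent. Hence
$$\bar d_j=b(j-1)+\tfrac12(a_++a_-)+O(n^22^{-n/4}).$$
Taking differences gives (5.2). □

### 5.3. Proof of Theorem 1(b)

Let $d$ be unbounded. Averaging $d(\sigma)\le d(\pi)+d(\pi^{-1}\sigma)$ over $\pi\in S_n$ gives $d(\sigma)\le2\bar d_n$ for every $\sigma\in S_n$. So $\bar d_n\to\infty$. Since $\sum n^{-2}$ converges, there are infinitely many growth sizes.

We claim that, unless $d$ is eventually Hamming, infinitely many growth sizes have a witness. Suppose that no growth size $n\ge n_0$ has one, where $n_0$ is large.

Let $n\ge n_0$ be a growth size. The first relation in (5.2) forces the integer $b$ to be at least one. The second then shows that $n-1$ is also a growth size. Descending from arbitrarily large growth sizes, we find that every $n\ge n_0$ is a growth size and has no witness.

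Proposition 3 now applies to every $n\ge n_0$, with $b\ge1$. It gives a formula for $d$ on all types with $7M\le h\le n-M$, since these types are flexible in $S_n$. The ranges for $n$ and $n+1$ share at least two values of $h$, each realized with both signs. The coefficients are therefore the same for all $n\ge n_0$. The ranges cover all large values of $h$, so $d$ is eventually Hamming. This proves the claim.

Now suppose that $d$ is not eventually Hamming and that a randomized polynomial-time algorithm computes the MLE. By Proposition 2, for infinitely many $N$ we can find maximum cuts in all graphs on $N$ vertices, in randomized polynomial time with polynomial advice.

Repeat the algorithm and keep the best cut, until the error probability is below $2^{-N^2}$. Some choice of random bits then works for all graphs on $N$ vertices. We obtain polynomial-size circuits for maximum cut for infinitely many $N$. After adding isolated vertices, these circuits also handle all smaller graphs.

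Maximum cut is NP-complete, so every language in NP has polynomial-size circuits at infinitely many input lengths. This contradicts (H). □

**Bounded distances.** Unboundedness cannot be dropped from Theorem 1(b). Let $d$ equal $2$ on permutations of order two, and $1$ on all other permutations except $e$. This distance is not of the Hamming form, even if $b=0$ is permitted.

Every center outside the sample costs at least $m$. For large $n$, there are at most $(n!)^{2/3}$ permutations of order two. If $m\le(n!)^{1/3}/3$, a uniformly random center therefore costs at most $m$ with probability at least $2/3$. Comparing it with the observations then gives an MLE. For larger $m$, exhaustive search takes polynomial time.

## 6. Hardness of approximate learning

In this section, $\beta>0$ and $d$ is not asymptotically Hamming. With a fixed sample size, each observation has to encode many edges at once. We also need a way to confine the center with a bounded number of observations.

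### 6.1. The stable distance

By subadditivity, the limit
$$\hat d(\lambda)=\lim_{j\to\infty}\frac{d(j\lambda)}{j}$$
exists and is at most $d(\lambda)$. It satisfies $\hat d(j\lambda)=j\hat d(\lambda)$. The triangle inequality and Lemma 1 give
$$|\hat d(\lambda+\mu)-\hat d(\lambda)|\le\hat d(\mu),\qquad\hat d(\lambda)\ge\beta\bigl(h(\lambda)-k(\lambda)\bigr). \tag{6.1}$$

**Lemma 6.** *Some merge changes the value of $\hat d$.*

**Proof.** Suppose that none does, and fix a nonempty type $\lambda$. Repeated merges reduce $j\lambda$ to a type $\mu_j$ with at most two cycles. Lemma 1 and (6.1) give
$$j\hat d(\lambda)=\hat d(\mu_j)=\beta jh(\lambda)+o(j).$$
Thus $\hat d=\beta h$, and in particular $d\ge\beta h$.

Fix $\varepsilon>0$, and choose $L_0$ so that $d(\langle L\rangle)\le(\beta+\varepsilon)L$ for $L>L_0$. Since $\hat d=\beta h$, there is a constant $c$ such that
$$d(j\langle L\rangle)\le(\beta+\varepsilon)jL+c\qquad\text{for all }j\text{ and all }2\le L\le L_0.$$
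Grouping the cycles of a permutation by length gives $d\le(\beta+\varepsilon)h+cL_0$. Hence $d$ is asymptotically Hamming, a contradiction. □

Fix such a merge. Name its two types $A$ and $B$ so that $a:=\hat d(A)>\hat d(B)$. Note that $h(A)=h(B)$. The next lemma shows that $d$ is nearly linear on mixtures of $A$ and $B$ in which $B$ is rare.

**Lemma 7.** *There is $\kappa>0$ with the following property. For every $\eta>0$ there is an integer $w\ge0$ such that, uniformly over integers $u,v\ge0$ with $u\ge wv$,*
$$0\le d(uA+vB)-\bigl((u+v)a-\kappa v\bigr)\le\eta v+o(u+v).$$

**Proof.** For $j\ge0$, put $\kappa_j=(j+1)a-\hat d(jA+B)$, and let $\kappa=\sup_j\kappa_j$. We have $\kappa_0>0$, and (6.1) gives $\kappa_j\le a+\hat d(B)$. So $0<\kappa<\infty$.

The lower bound is immediate when $v=0$. For $v\ge1$, choose $j$ with $jv\ge u$. Then
$$v\bigl((j+1)a-\kappa\bigr)\le\hat d(jvA+vB)\le d(uA+vB)+(jv-u)a,$$
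which rearranges to the lower bound.

For the upper bound, choose $w$ with $\kappa_w\ge\kappa-\eta$. Then
$$\begin{aligned}
d(uA+vB)&\le d\bigl(v(wA+B)\bigr)+d\bigl((u-wv)A\bigr)\\
&\le v\,\hat d(wA+B)+(u-wv)a+o(u+v)\\
&=(u+v)a-\kappa_wv+o(u+v).
\end{aligned}$$
The error term is uniform because only the two fixed types $wA+B$ and $A$ are repeated. □

### 6.2. Confining the center with a bounded sample

**Lemma 8.** *Fix an integer $K\ge1$. For any cube as in Section 2.3, one can draw $7K$ observations in polynomial time whose total cost $C_0$ satisfies, with probability $1-o(1)$,*
$$C_0(\pi)\ge6\beta Kn+\tfrac12\beta K\nu(\pi)-2\beta n\qquad\text{for all }\pi\in S_n, \tag{6.2}$$
$$C_0(\pi_x)\le6\beta Kn+2Dn+o(n)\qquad\text{for all }x. \tag{6.3}$$

**Proof.** Number the points of each triple by $\mathbb Z/3\mathbb Z$ so that $c_i$ adds one. We partition the allowed pairs into seven partial matchings. For each $p\in\mathbb Z/3\mathbb Z$ and $\xi\in\{0,1\}$, one of them sends point $p$ to point $p+\xi$ in every triple. The seventh is the identity on the padding.

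For such a partial matching $P$, let $U_P$ be its domain and $V_P$ its image. The seven rectangles $U_P\times V_P$ are pairwise disjoint. For each $P$, draw $K$ independent permutations uniformly among those that contain $P$.

Fix $\pi$ and an observation $\sigma$ drawn for $P$. Call a cycle of $\sigma^{-1}\pi$, possibly a fixed point, *planted* if it lies inside $U_P$. Call it *free* otherwise.

*Free cycles.* Write $\sigma=\sigma_*\omega$, where $\sigma_*$ is a fixed extension of $P$ and $\omega$ is a uniform permutation of the complement of $U_P$. The free cycles correspond to the cycles of the first-return map of $\sigma^{-1}\pi$ to that complement. This map is $\omega^{-1}$ composed with the first-return map of $\sigma_*^{-1}\pi$, so it is uniform.

By (2.1), the number $Y$ of free cycles satisfies $E[n^Y]\le4^n$. By independence and Markov's inequality, the total over the $7K$ observations exceeds $2n$ with probability at most $4^{7Kn}n^{-2n}$. This bound tends to zero even after multiplication by $n!$. We may therefore assume that the total is at most $2n$ for every $\pi$.

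*Planted cycles.* If $y$ lies in a planted cycle, then $(y,\pi(y))\in U_P\times V_P$. The cycle is a fixed point exactly when this pair belongs to $P$.

Recall that the rectangles are disjoint. An allowed pair of $\pi$ therefore gives a planted fixed point in exactly $K$ observations, and it takes part in no other planted cycle. Any other pair of $\pi$ takes part in planted cycles in at most $K$ observations, and those cycles have length at least two. So the total number of planted cycles is at most
$$K\bigl(n-\nu(\pi)\bigr)+\tfrac12K\nu(\pi).$$

For an element of $S_n$, the quantity $h-k$ equals $n$ minus the number of cycles, including fixed points. Summing the lower bound of Lemma 1 over the observations gives (6.2).

For $\pi=\pi_x$, there are $Kn$ planted fixed points, and every cycle of length at least two is free. The values of $h$ thus add up to at most $6Kn$, and those of $k$ to at most $2n$. The upper bound of Lemma 1 gives (6.3). □

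### 6.3. Proof of Theorem 2(b)

*The graph.* Maximum cut is APX-hard on cubic graphs [1]. Hence there is $\gamma>0$ for which it is NP-hard to find a cut within $\gamma N_0$ of the maximum in a cubic graph on $N_0$ vertices.

Color the edges of such a graph properly with five colors, which can be done greedily, and take two copies of the graph. Complete each color class to a perfect matching by joining every uncovered vertex to its copy. The result is a multigraph on $N=2N_0$ vertices that is a union of five perfect matchings.

Complementary maximum cuts of the two copies cut all the added edges. Therefore, a cut within $\gamma N$ of the maximum of the multigraph restricts, on one of the copies, to a cut within $\gamma N_0$ of the original maximum. From now on, cuts refer to the multigraph.

*The constants.* Put $\eta=\kappa\gamma/15$, take $w$ from Lemma 7, and set
$$n=(w+1)h(A)N/2.$$
Choose integers $L$ and then $K$ such that
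$$(2\beta+2D+1)\,n\le L\kappa\gamma N/3,\qquad K\ge60LD/\beta.$$
The ratio $n/N$ is constant, so $L$ and $K$ depend only on $d$. Since $h(A)\ge6$, there is room in $S_n$ for a cube with one triple per vertex.

*Encoding the edges.* Lemma 3 gives a gadget on $h(A)$ points, controlled by two 3-cycles. It has the split type for one value of the two control bits, and the merged type for the other three. Flipping bits as in Proposition 2, we can choose which value is the exceptional one. We use two versions of the gadget:

- if $B$ is the split type, the versions with exceptional values $(0,1)$ and $(1,0)$;
- if $B$ is the merged type, the versions with exceptional values $(0,0)$ and $(1,1)$.

In both cases, the number of versions that have type $B$ at $(x_i,x_j)$ is a constant plus $\mathbb 1_{x_i\ne x_j}$.

For each of the five perfect matchings and each version, we define one observation $\sigma$ through its inverse. For every edge $ij$ of the matching, $\sigma^{-1}$ contains a copy of the gadget, with controls $c_i,c_j$ and with $h(A)-6$ padding points of its own. On the remaining padding, $\sigma^{-1}$ consists of $wN/2$ copies of $A$.

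Then $\sigma^{-1}\pi_x$ has type $uA+vB$, where $u+v=(w+1)N/2$ and $v\le N/2$. In particular, $u\ge wv$. Over the ten observations, the values of $v$ add up to a constant plus $\operatorname{cut}(x)$. By Lemma 7, their total cost $C_1$ satisfies
$$0\le C_1(\pi_x)-\bigl(c-\kappa\operatorname{cut}(x)\bigr)\le5\eta N+o(N), \tag{6.4}$$
where $c$ does not depend on $x$.

*The sample.* Take $L$ copies of these ten observations, together with the $7K$ observations of Lemma 8. The sample size $m=10L+7K$ depends only on $d$, and $C=C_0+LC_1$. Suppose that (6.2) and (6.3) hold.

Let $x$ be the rounding of an arbitrary $\pi$. By (2.2) and Lemma 4,
$$C_1(\pi)\ge C_1(\pi_x)-30D\nu(\pi).$$
Since $\beta K/2\ge30LD$, the bounds (6.2) and (6.4) give
$$C(\pi)\ge6\beta Kn-2\beta n+L\bigl(c-\kappa\operatorname{cut}(x)\bigr).$$
Evaluating (6.3) and (6.4) at a maximum cut gives
$$\min C\le6\beta Kn+2Dn+L\bigl(c-\kappa\operatorname{cut}^*+5\eta N\bigr)+o(N).$$
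If $C(\pi)\le\min C+n$, it follows that
$$\operatorname{cut}^*-\operatorname{cut}(x)\le\frac{(2\beta+2D+1)n}{L\kappa}+\frac{5\eta N}{\kappa}+o(N)\le\tfrac23\gamma N+o(N).$$
The right-hand side is at most $\gamma N$ for large $N$.

Thus a randomized polynomial-time algorithm that finds such a $\pi$ would solve an NP-hard problem with probability $2/3-o(1)$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. □

## 7. Conclusions

The Hamming distance was proposed for matchings in [16] on modeling grounds. Our results give a computational reason for the same choice. Under (H), an unbounded integer-valued distance for matchings admits efficient maximum likelihood estimation of the center exactly when it is eventually Hamming. If $\mathrm{NP}\ne\mathrm{RP}$, a distance of linear growth admits an approximation scheme exactly when it is asymptotically Hamming. Among additive distances, only the multiples of Hamming meet either condition.

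These are worst-case statements, and they do not exclude efficient recovery of the center from a large sample drawn from the model. We have not classified exact learning for bounded distances, nor approximate learning for distances of sublinear growth. It also remains open whether Theorem 2(b) holds with deterministic reductions, or with a sample size that does not depend on the distance.
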